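\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{proc}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{The Price of Breaking the Winner's Curse: An Exact Trade-off Between Instrument Selection and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Mendelian randomization, one association study often serves both to select instruments and to estimate their effects. Rerandomization removes the resulting winner's curse, but the noise that makes estimation precise makes selection poor. We determine this trade-off exactly, in the minimax sense, when $k$ of $p$ loci are selected and $p/k\to\infty$. The lower bound covers every selection rule and every estimator. It is attained by estimators that are exactly unbiased given the selection. If nearly every winner must be within $R\sqrt{2\log(p/k)}$ standard errors of the best available choice, the variance inflation $V$ must satisfy $1/R^2+1/V\le 1$. This is the performance of sample splitting, so no form of data re-use improves on splitting in the worst case. If only the average strength of the winners matters, splitting and Gaussian rerandomization are far from optimal. An adaptive, non-Gaussian rerandomization matches the worst-case regret of ranking on the full data with $V=1.1957\ldots$, and this constant is the smallest possible.
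\end{abstract}

\section{Introduction}

\subsection{Motivation}

A Mendelian randomization (MR) study begins by choosing genetic variants (SNPs) that appear strongly associated with an exposure. The reported associations of these winners are too large. The traditional remedy is the three-sample design, in which part of the exposure data is reserved for selection. Ma, Wang and Wu \cite{MWW} proposed an alternative that needs only summary statistics. They add $\N(0,\eta^2)$ noise to the $z$-scores before selection, and obtain conditionally unbiased estimates by Rao--Blackwellization.

Their aim is to lose as little information as possible while using the data twice. The Rao--Blackwell theorem settles only part of this question, because it compares unbiased estimators under one fixed selection rule. The level $\eta$ is chosen in \cite{MWW} by simulation. The noise need not be Gaussian or additive, and its law could depend on the data. The estimator could be biased, and could borrow strength across SNPs. With all of these choices open, how well can one dataset both find strong instruments and measure them? In particular, can anything do better than splitting the sample?

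\subsection{Our contributions}

We answer both questions in the minimax sense. Write $\lambda=\sqrt{2\log(p/k)}$. Ranking by $z$-scores selects instruments that, in the worst case, are $\lambda$ standard errors weaker than the best ones. We measure the shortfall of a selected instrument in units of $\lambda$, and squared estimation error in units of the reported variance.

On the theoretical side, Theorem \ref{thm:main} gives a necessary and sufficient condition for a selection risk and an estimation risk to be attainable together. It covers every nondecreasing Lipschitz loss of the shortfall, and arbitrary linkage disequilibrium (LD) within loci. Two cases have closed forms.
\begin{itemize}
\item If nearly all shortfalls must be at most $R$, estimation risk $V$ is attainable exactly when $1/R^2+1/V\le1$ (Corollary \ref{cor:tol}). Gaussian rerandomization is then optimal among all procedures, and so is sample splitting. The same limit applies to confidence intervals, even if they need only cover on average (Theorem \ref{thm:ci}).
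\item If the mean shortfall must be at most $L$, the smallest estimation risk is an explicit function $V^*(L)$ (Corollary \ref{cor:mean}). At the best possible value $L=1$, it is about $1.196$. The estimation risks of splitting and of Gaussian rerandomization diverge as $L\downarrow1$.
\end{itemize}

On the methodological side, we construct a procedure that attains every point of the trade-off (Theorem \ref{thm:upper}). Its noise density comes from a differential equation, and is chosen from the data in a way that costs asymptotically nothing. Its estimates are exactly unbiased given the selection, and come with conditionally valid Wald intervals. Thus conditional unbiasedness itself has no first-order price.

\subsection{Existing literature}

Conditionally unbiased estimators generally do not exist after deterministic selection of a maximum \cite{STW}. They were obtained by Rao--Blackwellization in two-stage designs \cite{CS89,BD}, and after randomized selection in \cite{TT,MWW}. The approach of \cite{MWW} has since been extended to invalid instruments \cite{Xie} and to sample structure \cite{Liu}. The relation between Gaussian randomization and sample splitting is developed in \cite{RY,Leiner}.

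Fithian, Sun and Taylor \cite{FST} describe a trade-off between selection and inference, and show that sample splitting is typically inadmissible; see \cite{NPW} for a recent review. Kivaranovic and Leeb \cite{KL} show that the splitting interval is a tight upper bound on the length of certain conditional intervals after Gaussian randomization. Intervals for winners with unconditional coverage are given in \cite{AKM,ZF}, and Bakshi et al.\ \cite{Bakshi} study conditional inference under a randomization chosen to preserve selection quality. These results concern given selection rules. Information bounds on selection bias appear in \cite{RZ}, and minimax rates against an adversarial analyst in \cite{WLF}.

Selection and estimation were posed as a single decision problem for a fixed number of populations in \cite{CS88,GM}; see also \cite{SS}. To our knowledge, the attainable region over all selection rules and all estimators has not been determined before.

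\subsection{Summary data framework}

Let $\hat\gamma_j$ be the estimated association of SNP $j$ with the exposure, with mean $\gamma_j$ and known standard error $\sigma_{X_j}$. Put $T_j=\hat\gamma_j/\sigma_{X_j}$ and $\mu_j=\gamma_j/\sigma_{X_j}$.

\begin{assumption}[Measurement error model]\label{as:model}
$T\sim\N(\mu,\Sigma)$, where $\mu$ is unrestricted and $\Sigma$ is a known block diagonal correlation matrix. There are $p$ blocks, called loci, each with at most $d$ SNPs.
\end{assumption}

The case $d=1$ is the exposure model of \cite{MWW}. The strength of locus $b$ is $\theta_b=\max_{j\in b}|\mu_j|$, and the ordered strengths are $\theta_{(1)}\ge\dots\ge\theta_{(p)}$.

A \emph{procedure} is any measurable function of $T$ and of independent random numbers that returns a list of SNPs $J_1,\dots,J_k$ from distinct loci, together with estimates $\hat\mu_{J_1},\dots,\hat\mu_{J_k}$. The \emph{shortfall} of the $i$th winner is
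\[
D_i=\frac{(\theta_{(i)}-|\mu_{J_i}|)_+}{\lambda},\qquad \lambda=\sqrt{2\log(p/k)}.
\]
Angle brackets $\langle\cdot\rangle$ denote an average over the $k$ winners. For a loss function $\ell$, the selection risk and the estimation risk are
\[
\mathcal L(\mu)=\E_\mu\langle\ell(D_i)\rangle,\qquad 
\mathcal V(\mu)=\E_\mu\langle(\hat\mu_{J_i}-\mu_{J_i})^2\rangle .
\]
For a list fixed in advance, the estimates $T_{J_i}$ have $\mathcal V=1$.

\begin{assumption}[Many candidates]\label{as:regime}
$p/k\to\infty$ and $\log d=o(\log(p/k))$.
\end{assumption}

\begin{assumption}[Selection loss]\label{as:loss}
$\ell$ is nondecreasing and Lipschitz, and vanishes on $(-\infty,0]$.
\end{assumption}

The number $k$ may be fixed or may diverge. We call $(L,V)$ \emph{attainable} if some sequence of procedures satisfies
\[
\limsup\,\sup_\mu\mathcal L(\mu)\le L\qquad\text{and}\qquad\limsup\,\sup_\mu\mathcal V(\mu)\le V .
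\]
A sequence of procedures has \emph{tolerance} $R$ if $\sup_\mu\langle\Prob_\mu[D_i>R+\eps]\rangle\to0$ for every $\eps>0$. This is the requirement $L=0$ for the loss $\ell_R(s)=\min\{1,(s-R)_+\}$. Assumptions \ref{as:model}--\ref{as:loss} are in force throughout.

\section{Winner's curse and Gaussian rerandomization}

We first record what the existing remedies achieve. Draw $\zeta\sim\N(0,\Sigma)$ and form
\begin{equation}\label{eq:split}
T'=T+\eta\zeta,\qquad T''=T-\zeta/\eta .
\end{equation}
These vectors are independent. They have the law of estimates from two subsamples holding the fractions $1/(1+\eta^2)$ and $\eta^2/(1+\eta^2)$ of the data. \emph{Gaussian rerandomization} ranks the loci by $\max_{j\in b}|T'_j|$ and lists the maximizing SNPs of the top $k$. For $d=1$ this is the rule of \cite{MWW}, with the cutoff set to admit $k$ SNPs, and $T''$ is their initial estimator. The value $\eta=0$ gives ordinary ranking.

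\begin{lem}[Benchmarks]\label{lem:bench}
(i) Every sequence of procedures has $\liminf\sup_\mu\E_\mu\langle D_i\rangle\ge1$.\\
(ii) For fixed $\eta\ge0$, Gaussian rerandomization has tolerance $R=\sqrt{1+\eta^2}$, and $\sup_\mu\E_\mu\langle D_i\rangle\to R$. If $\eta>0$, the estimator $T''$ has $\mathcal V\equiv V=1+\eta^{-2}$, so that $1/R^2+1/V=1$.
\end{lem}

Ordinary ranking is therefore minimax when only selection matters. Rao--Blackwellizing $T''$ lowers its risk at every $\mu$. We will see that it does not lower the limiting worst-case risk. All proofs are in the Appendix.

\section{Adaptive rerandomization}\label{sec:proc}

\subsection{Designing the noise}

We begin with an informal calculation. Suppose that $d=1$, that we seek large positive effects, and that we rank $T_j+\lambda U_j$, where the $U_j$ are independent with density proportional to $e^{-\lambda^2\Psi(u)}$. Integration by parts, as in Stein's identity \cite{Stein}, shows that $T_j-\lambda\Psi'(U_j)$ is unbiased after selection. A winner with $U_j=u$ has shortfall at most about
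\[
\rho(u)=u+\Psi'(u),
\]
and contributes $1+\Psi''(u)=\rho'(u)$ to the variance. To give variance $v(s)$ to winners whose shortfall bound is $s$, we should solve $\rho'=v(\rho)$. The equation is needed only until $\Psi$ exceeds $1/2$, because only $o(k)$ of the $p=ke^{\lambda^2/2}$ noise variables go further.

Whether $\Psi$ gets that high is decided by the following functional. For a continuous nonincreasing function $v$ with $v(0)>1$, let
\begin{equation}\label{eq:I}
\I(v)=\sup\Big\{2\int_0^r(r-s)\Big(1-\frac1{v(s)}\Big)\dd s:\ r\ge0,\ v(r)>0\Big\}.
\end{equation}
One can read $1-1/v(s)$ as the share of the information left for selection at shortfall $s$.

\begin{lem}[Noise profile]\label{lem:profile}
Let $v$ be smooth, Lipschitz and nonincreasing on $\mathbb R$, and equal to a constant larger than one on $(-\infty,0]$. Suppose $\I(v)>1$. Let $\rho'=v(\rho)$ and $\rho(0)=0$. Then $v(\rho(u))>0$ for all $u$, and there are $\bar u>0$ and a smooth $\Psi$ with $\Psi(0)=0$ such that:\\
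(i) $u+\Psi'(u)=\rho(u)$ for $u\le \bar u$;\\
(ii) $\Psi(\bar u)>1/2$, and $u\Psi'(u)>0$ for $u\ne0$;\\
(iii) $\inf\Psi''>-1$, and $\Psi''$ is a positive constant near each of $\pm\infty$.
\end{lem}

\subsection{The procedure}

Let $L\ge0$ and $V>1$ satisfy
\begin{equation}\label{eq:cond}
\I\big(V+\kappa(L-\ell)\big)\ge1\qquad\text{for every }\kappa>0 .
\end{equation}
The noise designed for one value of $\kappa$ controls only the sum $\mathcal V+\kappa\mathcal L$. To control both risks, we let the data choose $\kappa$.

Fix $\eps\in(0,1)$. Let $\tilde\ell$ be the convolution of $\ell$ with a smooth probability density on $[0,\eps]$, so that $\ell-\eps\,\mathrm{Lip}(\ell)\le\tilde\ell\le\ell$. For $\nu=0,\dots,N=\lceil\eps^{-2}\rceil$, put
\[
\kappa_\nu=\nu\eps,\qquad v_\nu=V+\eps+\kappa_\nu(L-\tilde\ell).
\]
Then $\I(v_\nu)>1$. For $\nu=0$ the value is infinite. For $\nu\ge1$, note that the expression in \eqref{eq:I} is at most $r^2$, and increases by at least $r^2\eps/(v(0)+\eps)^2$ when $\eps$ is added to $v$.

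Let $\rho_\nu,\bar u_\nu,\Psi_\nu$ be given by Lemma \ref{lem:profile}. Put $g_\nu=\tilde\ell\circ\rho_\nu\circ\chi_\nu$, where $\chi_\nu$ is smooth, nondecreasing, equal to the identity on $(-\infty,\bar u_\nu]$, and eventually constant. \emph{Noise of type $\nu$} is the vector
\begin{equation}\label{eq:noise}
Z_b=\lambda\{U_b+t\,g_\nu(U_b)\},\qquad b=1,\dots,p .
\end{equation}
Here $t$ is uniform on $[0,\lambda^{-1/2}]$, each $U_b$ has density proportional to $e^{-\lambda^2\Psi_\nu}$, and all are independent. For fixed $x\in\mathbb R^p$, let $G_\nu(x)$ be the expected average of $g_\nu(U_b)$ over the $k$ largest coordinates of $x+Z$. It forecasts a bound on the selection loss under noise of type $\nu$.

\begin{proc}[Lead SNPs]\label{step:lead}
Form \eqref{eq:split} with $\eta=\eta_0$, where $\eta_0\to\infty$ and $\eta_0^2\log(2d)=o(\lambda^2)$. In locus $b$, let $j(b)$ maximize $|T'_j|$, and let $\varsigma_b$ be the sign of $T'_{j(b)}$. Put $c=(1+\eta_0^{-2})^{1/2}$ and $x_b=\varsigma_bT''_{j(b)}/c$.
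\end{proc}

\begin{proc}[Choice of the noise]
Add independent Laplace noise of scale $\lambda^{-1/4}$ to each $G_\nu(x)$, truncate the result to $[0,\sup g_\nu]$, and subtract $L$. Call the outcome $y_\nu$. If $y_0\le0$, set $K=0$. If all $y_\nu>0$, set $K=N$. Otherwise take the first $\nu$ with $y_\nu\le0$, and draw $K$ from $\{\nu-1,\nu\}$ with the probabilities that give $y_K$ mean zero. Write $q_\nu(x)=\Prob[K=\nu\mid x]$.
\end{proc}

\begin{proc}[Randomized selection]
Draw fresh noise $Z$ of type $K$ and put $W=x+Z$. List the lead SNPs of the $k$ loci with the largest $W_b$, in decreasing order of $W_b$.
\end{proc}

\begin{proc}[Estimation]\label{step:est}
Let $e^{-\psi}$ be the density of $Z_b$ given $(K,t)$. For a winner $j=j(b)$, put
\[
\hat\mu_{j,\mathtt{ini}}=c\,\varsigma_b\{x_b-\psi'(Z_b)-\partial_b\log q_K(x)\},\qquad 
\hat\sigma_j^2=c^2\{1+\psi''(Z_b)\},
\]
and $\hat\mu_{j,\mathtt{RB}}=\E[\hat\mu_{j,\mathtt{ini}}\mid T,J_1,\dots,J_k]$.
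\end{proc}

The choice of $K$ is a second selection, with a winner's curse of its own. The term $\partial_b\log q_K$ corrects for it. The common perturbation $t$ in \eqref{eq:noise} makes this correction small.

\begin{lem}[Cost of adaptation]\label{lem:gate}
Fix $\eps$. Each $q_\nu$ is either identically zero, or has a logarithm that is Lipschitz in each coordinate with constant $O(\lambda^{-1/4})$. Uniformly in $x$,
\[
\E[G_K(x)-L\mid x]\le(V+1)\eps+o(1),\qquad 
\E[\kappa_K\{L-G_K(x)\}\mid x]\le L\eps+o(1).
\]
\end{lem}

Two devices here are borrowed. Adding Laplace noise to a stable statistic comes from differential privacy \cite{DMNS}. Averaging over a small perturbation to control the derivative of a free energy is standard for spin glasses \cite{Pan}.

\section{Theoretical investigations}

\subsection{Properties of adaptive rerandomization}

\begin{thm}[Attainability]\label{thm:upper}
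Suppose \eqref{eq:cond} holds, and run Steps \ref{step:lead}--\ref{step:est} with $\eps\to0$ sufficiently slowly.\\
(i) The procedure attains $(L,V)$, with either $\hat\mu_{\mathtt{ini}}$ or $\hat\mu_{\mathtt{RB}}$.\\
(ii) For every $p$ and $\mu$, both estimators satisfy $\E_\mu[\hat\mu_{J_i}\mid J_1,\dots,J_k]=\mu_{J_i}$.\\
(iii) $\sup_\mu\E_\mu\langle\hat\sigma_{J_i}^2\rangle\le V+o(1)$, and uniformly in $\mu$, $i$, $z$ and the selected list,
\[
\Prob_\mu\Big[\frac{\hat\mu_{J_i,\mathtt{ini}}-\mu_{J_i}}{\hat\sigma_{J_i}}\le z\ \Big|\ J_1,\dots,J_k\Big]\to\Phi(z).
\]
\end{thm}

\subsection{The exact trade-off}

The functional \eqref{eq:I} arose from one particular construction. It also limits every other procedure.

\begin{lem}[Least favorable architecture]\label{lem:lower}
Let $v$ be nonincreasing and Lipschitz on $[0,\infty)$, with $v(0)>1$ and $\I(v)<1$. There are $\eps>0$ and a sequence of priors on $\mu$ under which every sequence of procedures satisfies
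\[
\liminf\ \E\big\langle(\hat\mu_{J_i}-\mu_{J_i})^2-v(D_i)\big\rangle\ge\eps/2 .
\]
\end{lem}

The prior has a few strong loci and increasingly many weaker ones. Roughly $ke^{\lambda^2A(s)}$ loci lie at depth $\lambda s$ below the top, where $A''=1-1/v$. Where $v>1$, the prior is log-convex and cancels part of the curvature of the likelihood. A locus at depth $\lambda s$ then has posterior variance about $v(s)$. Selection does not change a posterior \cite{Dawid}, so no rule can avoid this variance. The condition $\I(v)<1$ says that $p$ loci are enough to build the architecture.

\begin{thm}[Exact trade-off]\label{thm:main}
Let $L\ge0$ and $V>1$. The pair $(L,V)$ is attainable if and only if \eqref{eq:cond} holds. Every attainable pair is attained by estimators that are exactly unbiased given the selection.
\end{thm}

\subsection{Guaranteeing the strength of nearly every instrument}

\begin{coro}[Conservation of information]\label{cor:tol}
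Let $R>0$ and $V>1$. Tolerance $R$ and estimation risk $V$ are attainable together if and only if
\[
\frac1{R^2}+\frac1V\le1 .
\]
\end{coro}

This resolves the tuning question in \cite{MWW} under the tolerance criterion. For $R>1$, Gaussian noise with $\eta=\sqrt{R^2-1}$ is optimal among all selection rules.

It also limits what data re-use can achieve. After Gaussian rerandomization, no estimator has limiting worst-case risk below $1+\eta^{-2}$, the risk of discarding the selection data. This applies to Rao--Blackwellization, conditional likelihood, the bootstrap and empirical Bayes alike. There is no conflict with the inadmissibility result in \cite{FST}. The improvements over splitting are real, but they vanish along the architectures of Lemma \ref{lem:lower}.

\subsection{Guaranteeing the average strength}

\begin{coro}[Mean shortfall]\label{cor:mean}
For $\ell(s)=s_+$ and $V>1$, the pair $(L,V)$ is attainable if and only if
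\begin{equation}\label{eq:Vstar}
V\ge V^*(L)=\sup_{y>0}\Big\{\frac{y}{1-e^{-y}}-L\sqrt{y^2\coth(y/2)-2y}\Big\}.
\end{equation}
The function $V^*$ is infinite for $L<1$ and finite for $L\ge1$, and $V^*(L)-1\sim1/(9L^2)$ as $L\to\infty$. The same region is obtained if $\langle D_i\rangle$ is replaced by the ordinary regret $\langle\theta_{(i)}-|\mu_{J_i}|\rangle/\lambda$.
\end{coro}

Numerically, $V^*(1)\approx1.1957$, with the maximum near $y=1.73$. At this value, adaptive rerandomization has the same limiting worst-case regret as ranking on the full data. Its Wald intervals are conditionally valid, and in the limit they are on average less than $10\%$ longer than the naive intervals. Gaussian rerandomization with the same estimation risk has $2.47$ times the worst-case regret. Table \ref{tab} gives further values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline\hline
Worst-case mean shortfall $L$ & 1 & 1.118 & 1.414 & 2.236\\
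Corresponding $\eta$ & 0 & 0.5 & 1 & 2\\
\hline
Gaussian rerandomization, best estimator & $\infty$ & 5 & 2 & 1.25\\
Optimum $V^*(L)$ & 1.196 & 1.130 & 1.068 & 1.024\\
\hline\hline
\end{tabular}
\caption{Limiting worst-case estimation risk. The last row evaluates \eqref{eq:Vstar} numerically. The default in \cite{MWW} is $\eta=0.5$.}\label{tab}
\end{table}

By Corollary \ref{cor:tol}, this gain requires some winners to fall short by more than $L$. For such winners the noise density can be locally log-convex, which gives $\hat\sigma_j^2<1$. Their precision offsets the imprecision of winners near the top. Gaussian noise has constant log-curvature and cannot make this exchange.

\section{Extensions}

\subsection{Confidence intervals}

One might hope to beat splitting by giving up conditional coverage. Under the tolerance criterion, this does not help in the worst case.

\begin{thm}[Interval length]\label{thm:ci}
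Suppose a sequence of procedures has tolerance $R>1$ and reports intervals $C_1,\dots,C_k$ with $\liminf\inf_\mu\langle\Prob_\mu[\mu_{J_i}\in C_i]\rangle\ge1-\alpha$, where $0<\alpha<1$. Then
\[
\liminf\ \sup_\mu\E_\mu\langle|C_i|\rangle\ge2\,\Phi^{-1}(1-\alpha/2)\frac{R}{\sqrt{R^2-1}} .
\]
\end{thm}

The splitting intervals centered at $T''_{J_i}$ attain this bound.

\subsection{Significance thresholds}

Instruments are often selected by a cutoff, so that their number is random. For conditionally unbiased estimators, the conservation law has a finite-sample form that covers any such rule. It follows from the Cram\'er--Rao bound after selection; see \cite{RT,FST}.

\begin{prop}[Size, power and variance]\label{prop:finite}
Fix a SNP $j$, a vector $\mu$ and any selection rule. Let $\pi(h)>0$ be the probability of selecting $j$ when the mean is $\mu+h\Sigma_{\cdot j}$. Suppose that, for every $h\in\mathbb R$, a given estimator of the $j$th mean is unbiased with variance at most $V$, conditionally on $j$ being selected. If $V>1$, then
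\[
\Big|\sqrt{-2\log\pi(h)}-\sqrt{-2\log\pi(0)}\Big|\le|h|\sqrt{1-1/V}.
\]
\end{prop}

For the thresholding rule of \cite{MWW}, take $\mu_j=0$, $V=1+\eta^{-2}$ and $h$ equal to the cutoff. As the cutoff grows, both sides equal $h/\sqrt{1+\eta^2}+O(1)$, so that rule meets the bound to first order.

\section{Closing remarks}

We have characterized how well one dataset can both select winners and estimate their effects. Sample splitting is minimax when nearly every winner must be strong. When the winners need only be strong on average, the winner's curse can be removed with no first-order loss in worst-case regret and about $20\%$ extra variance.

These are worst-case, first-order results, and $\lambda$ grows slowly. At realistic $p/k$ and typical architectures, Rao--Blackwellization can give large gains, and we have not tuned or simulated the procedure of Section \ref{sec:proc}. The lower bounds concern the associations of the selected instruments. They do not bound the variance of a causal effect estimator, which pools many instruments. Second-order terms, and LD that does not separate into loci, remain open.

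\appendix
\section{Proofs}

Let $\mathcal B$ be a set of $k$ strongest loci. For any numbers $Y_1,\dots,Y_p$ with decreasing order statistics $Y_{(i)}$,
\begin{equation}\label{eq:sort}
\sum_{i\le k}(\theta_{(i)}-Y_{(i)})_+\le\sum_{b\in\mathcal B}(\theta_b-Y_b)_+ .
\end{equation}
Indeed, $Y_{(i)}$ is at least the $i$th largest value of $Y$ on $\mathcal B$, and the sorted matching minimizes the sum of a convex function of the differences.

\subsection{Proof of Lemma \ref{lem:bench}}

(i) Fix $a\in(0,1)$. Independently for each locus, with probability $\lambda k/p$ let its mean be $a\lambda$ times the first column of its correlation matrix, and call it a signal. Otherwise let its mean be zero. The first $z$-score of the locus is sufficient. With probability tending to one, there are at least $k$ signals.

The expected number of signals whose first $z$-score exceeds $(1+a)\lambda/2$ is $\lambda k\Phi(-(1-a)\lambda/2)=o(k)$. Below this level, the posterior odds of a signal are at most $2\lambda e^{-(1-a)\lambda^2/2}\to0$. Hence any procedure selects $o(k)$ signals in expectation, and $\E\langle D_i\rangle\ge a-o(1)$. Let $a\uparrow1$.

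(ii) Applying (i) to $T'/R$ gives $\liminf\sup_\mu\E_\mu\langle D_i\rangle\ge R$. For the upper bound, put $Y_b=\max_{j\in b}|T'_j|$ and $\lambda'=\sqrt{2\log(pd/k)}\sim\lambda$. Then
\[
\lambda D_i\le(\theta_{(i)}-Y_{(i)})_++R\lambda'+(|T'_{J_i}-\mu_{J_i}|-R\lambda')_+ .
\]
By \eqref{eq:sort}, the first terms have expected sum at most $Rk$. Summing over all SNPs, the last terms have expected sum at most $pd\,Re^{-\lambda'^2/2}=Rk$. Thus $\sup_\mu\E_\mu\langle(D_i-R)_+\rangle\to0$. The risk of $T''$ follows from its independence of $T'$. \qed

\subsection{Proof of Lemma \ref{lem:profile}}

Since $v$ is Lipschitz, $\rho$ exists on $\mathbb R$ and never reaches a zero of $v$. Let $\Psi_*(u)=\int_0^u(\rho(s)-s)\dd s$. For $u\le0$ this is $(v(0)-1)u^2/2$.

For $r\ge0$ with $v(r)>0$, let $F(r)=\int_0^r(r-s)/v(s)\,\dd s$. The functions $F'$ and $\rho$ are mutually inverse, so Young's inequality gives $\int_0^r\rho+F(r)\ge r^2$. Therefore $\Psi_*(r)\ge r^2/2-F(r)$, and
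\[
\sup_{u>0}\Psi_*(u)\ge\I(v)/2>1/2 .
\]
On $[0,\infty)$, the function $\Psi_*'$ is concave, vanishes at zero and has positive slope there. It is thus positive exactly on an interval $(0,u_1)$, with $u_1\le\infty$. Choose $\bar u\in(0,u_1)$ with $\Psi_*(\bar u)>1/2$, and let $\Psi=\Psi_*$ up to $\bar u$.

Take $0<\delta<\Psi_*'(\bar u)$. On $[\bar u,\bar u+\delta]$, let $\Psi''$ pass from $\Psi_*''$ to $1$ through a smooth convex combination, and keep $\Psi''=1$ afterwards. Then $\inf\Psi''>-1$, and $\Psi'$ stays positive by the choice of $\delta$. \qed

\subsection{Proof of Lemma \ref{lem:gate}}

For fixed $U$, let
\[
M(x,t)=\max_{|S|=k}\sum_{b\in S}\{x_b+\lambda U_b+\lambda t g_\nu(U_b)\}.
\]
This is piecewise linear in $t$, and its slope is $\lambda$ times the sum of $g_\nu(U_b)$ over the maximizing set. Integrating over $t$ gives
\[
G_\nu(x)=\frac{\E[M(x,\lambda^{-1/2})-M(x,0)]}{k\lambda^{1/2}} .
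\]
Since $M$ is $1$-Lipschitz in each $x_b$, the function $G_\nu$ is $2\lambda^{-1/2}$-Lipschitz in each $x_b$. Changing $x_b$ by $h$ therefore changes the joint density of the noisy forecasts, before truncation, by a factor of at most $\exp\{2(N+1)\lambda^{-1/4}|h|\}$. The same bound holds for $q_\nu$, which proves the first claim.

Next, $y_\nu\ge-L$ for all $\nu$. Since $v_N\circ\rho_N>0$ and $\kappa_N\ge1/\eps$, we also have $y_N\le(V+1)\eps$. Condition on $y$ and consider the three cases.
\begin{itemize}
\item If $y_0\le0$, then $y_K\le0$ and $\kappa_Ky_K=0$.
\item If all $y_\nu>0$, then $y_K\le(V+1)\eps$ and $-\kappa_Ky_K\le0$.
\item Otherwise, $\E[y_K\mid y]=0$ and $-\E[\kappa_Ky_K\mid y]=-\eps y_\nu\Prob[K=\nu\mid y]\le L\eps$.
\end{itemize}
Finally, $\E[\max_\nu|y_\nu+L-G_\nu(x)|\mid x]=O(\lambda^{-1/4})$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $\eps$. All $O$ and $o$ terms may depend on $\eps$, and are uniform in $\mu$.

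\emph{The noise.} Let $h(u)=u+tg_K(u)$. Then $h'\ge1$ and
\[
\psi(\lambda h(u))=\lambda^2\Psi_K(u)+\log h'(u)+\text{constant}.
\]
The function $g_K'$ is smooth with compact support, and $t\le\lambda^{-1/2}$. Differentiating, we obtain uniformly
\begin{equation}\label{eq:psi}
\frac{\psi'(Z_b)}\lambda=\Psi_K'(U_b)+O(\lambda^{-1/2}),\quad
\psi''(Z_b)=\Psi_K''(U_b)+O(\lambda^{-1/2}),\quad \psi'''=O(\lambda^{-1}).
\end{equation}
For large $p$, it follows that $1+\psi''$ lies between two positive constants. Also $\int e^{-\lambda^2\Psi_K}$ is at least a constant times $1/\lambda$. Lemma \ref{lem:profile}(ii)--(iii) and $p=ke^{\lambda^2/2}$ then give
\begin{equation}\label{eq:tail}
\E|U_b|=o(1),\qquad\sum_{b=1}^p\E\big[(1+U_b)\mathbf 1\{U_b>\bar u_K\}\big]=o(k).
\end{equation}

\emph{Unbiasedness.} Given $T'$, we have $x\sim\N(m,I_p)$ with $m_b=\varsigma_b\mu_{j(b)}/c$. The selected list is a function of $\mathcal A=(T',K,t,W)$. Given $\mathcal A$, the density of $x$ is proportional to
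\[
q_K(x)\prod_b\exp\{-(x_b-m_b)^2/2-\psi(W_b-x_b)\}.
\]
It is locally Lipschitz and bounded by a multiple of a Gaussian density. Its logarithmic derivative in $x_b$ is $-\Delta_b$, where
\[
\Delta_b=e_b-\partial_b\log q_K(x),\qquad e_b=x_b-m_b-\psi'(W_b-x_b).
\]
Integration by parts gives
\begin{equation}\label{eq:stein}
\E[\Delta_bf(x)\mid\mathcal A]=\E[\partial_bf(x)\mid\mathcal A]
\end{equation}
for locally Lipschitz $f$ such that $f$ and $\partial_bf$ grow at most polynomially. For $j=j(b)$ we have $\hat\mu_{j,\mathtt{ini}}-\mu_j=c\varsigma_b\Delta_b$. Taking $f=1$ shows that this error has mean zero given $\mathcal A$. Its conditional second moment is bounded, by the next paragraph, so (ii) follows by iterated expectation.

\emph{Estimation risk.} Take $f=e_b$ in \eqref{eq:stein}. We have $\partial_be_b=1+\psi''(Z_b)$, which is bounded, and $|\Delta_b-e_b|=O(\lambda^{-1/4})$ by Lemma \ref{lem:gate}. Hence
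\begin{equation}\label{eq:var}
\E[\Delta_b^2\mid\mathcal A]=\E[1+\psi''(Z_b)\mid\mathcal A]+O(\lambda^{-1/4})=O(1).
\end{equation}
For $u\le \bar u_K$, Lemma \ref{lem:profile}(i) gives
\[
1+\Psi_K''(u)=v_K(\rho_K(u))=V+\eps+\kappa_K\{L-g_K(u)\}.
\]
By \eqref{eq:tail}, winners with $U_b>\bar u_K$ contribute $o(1)$ to the average. By definition, $\E[\langle g_K(U_b)\rangle\mid x,K]=G_K(x)$. Lemma \ref{lem:gate} and \eqref{eq:psi} now yield
\[
\E\langle1+\psi''(Z_b)\rangle\le V+(1+L)\eps+o(1).
\]
Since $c\to1$, this bounds $\E\langle\hat\sigma_{J_i}^2\rangle$ and, by \eqref{eq:var}, the risk of $\hat\mu_{\mathtt{ini}}$. Jensen's inequality gives the same bound for $\hat\mu_{\mathtt{RB}}$.

\emph{Selection risk.} We have $cm_b\le|\mu_{j(b)}|$. If the $i$th winner comes from locus $b$, it follows that
\begin{equation}\label{eq:short}
\lambda D_i\le(\theta_{(i)}-cW_{(i)})_++c(W_b-m_b)_+ .
\end{equation}
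For any fixed locus,
\[
0\le\theta_b-cm_b\le2\max_{j\in b}|T'_j-\mu_j|,
\]
and the right side has mean $O(\eta_0\sqrt{\log(2d)})=o(\lambda)$. Also $\E|W_b-m_b|=o(\lambda)$ by \eqref{eq:tail}. By \eqref{eq:sort}, the first term of \eqref{eq:short} therefore has expected average $o(\lambda)$.

For the second term, $W_b-m_b=Z_b+\psi'(Z_b)+e_b$, so
\[
(W_b-m_b)/\lambda=U_b+\Psi_K'(U_b)+e_b/\lambda+O(\lambda^{-1/2}).
\]
Here $\E\langle|e_b|\rangle=O(1)$ by \eqref{eq:var}. When $U_b\le \bar u_K$, the sum $U_b+\Psi_K'(U_b)$ equals $\rho_K(U_b)$, which is bounded above. Otherwise it is $O(1+U_b)$, and \eqref{eq:tail} applies. Since $\ell$ is nondecreasing and Lipschitz,
\[
\mathcal L(\mu)\le\E\langle g_K(U_b)\rangle+\eps\,\mathrm{Lip}(\ell)+o(1)\le L+\{V+1+\mathrm{Lip}(\ell)\}\eps+o(1).
\]

\emph{Normality.} For each $z$, the equation $f_z'(a)-af_z(a)=\mathbf 1\{a\le z\}-\Phi(z)$ has an absolutely continuous solution with $|f_z|\le1$ and $|f_z'|\le1$ \cite[Lemma 2.3]{CGS}. Put $\sigma=\{1+\psi''(W_b-x_b)\}^{1/2}$ and $a=e_b/\sigma$, and take $f=f_z(a)/\sigma$ in \eqref{eq:stein}. Since $\partial_b\sigma=O(1/\lambda)$,
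\[
\partial_bf=f_z'(a)+O((1+|e_b|)/\lambda),\qquad\Delta_bf=af_z(a)+O(\lambda^{-1/4}).
\]
Thus $\Prob[a\le z\mid\mathcal A]=\Phi(z)+O(\lambda^{-1/4})$, uniformly in $z$ and $\mathcal A$. The statistic in (iii) equals $\varsigma_ba+O(\lambda^{-1/4})$, so it obeys the same bound.

Letting $\eps\to0$ slowly enough that all remainders still vanish completes the proof. \qed

\subsection{Proofs of Lemma \ref{lem:lower} and Theorem \ref{thm:main}}

\emph{The profile.} For $\eps>0$, put
\[
w=\max(v,0)+\eps,\qquad F(r)=\int_0^r\frac{r-s}{w(s)}\dd s,\qquad A(r)=\frac{r^2}2-F(r).
\]
We have $v(\infty)<1$, since otherwise $\I(v)=\infty$. For small $\eps$, therefore, $w(\infty)<1$ and $A(r)\to-\infty$ quadratically.

As $\eps\downarrow0$, the continuous functions $A$ decrease. Their limit is at most $\I(v)/2$ where $v>0$. By monotone convergence the same holds at the first zero of $v$, if there is one, and beyond that zero the limit is $-\infty$. The compact sets $\{A\ge1/2\}$ thus decrease to the empty set. We may therefore fix $\eps$ with $w(\infty)<1$ and $\max A<1/2$.

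Since $w(0)>1$, we can choose $\delta_1>0$ with $\mathrm{Lip}(v)\delta_1\le\eps/2$ and $a:=A(\delta_1)/2>0$. Then choose $\delta>0$ with $(w(0)-1)\delta^2/2<a$.

\emph{The prior.} Call the first
\[
\Big\lceil ke^{-a\lambda^2}\int_0^\infty e^{\lambda^2A(s)}\dd s\Big\rceil
\]
loci \emph{active}. This number diverges because $\max A>a$, and is $o(p)$ because $\max A<1/2$. For an active locus, draw $s_b\ge0$ with density proportional to $e^{\lambda^2A}$, and put $\xi_b=H-\lambda s_b$. The constant $H$ is chosen below. For any other locus draw $\xi_b\sim\N(0,\tau^2)$, where $\tau^2/(1+\tau^2)=w(\infty)$.

Let $\Sigma_b$ be the correlation matrix of locus $b$, and let $r_b$ be its first column. Give the locus the mean vector
\[
\xi_br_b+\tau\zeta_b,\qquad\zeta_b\sim\N(0,\Sigma_b-r_br_b^\top).
\]
All draws are independent. Define the \emph{depth} of SNP $j\in b$ as $s(j)=s_b$ if $b$ is active and $|r_{bj}|=1$, and as $s(j)=\infty$ otherwise. A SNP of finite depth has $\mu_j=\pm\xi_b$.

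\emph{Shortfalls.} The number of active loci with $s_b\le\delta_1$ is binomial, with mean at least $ke^{(a-o(1))\lambda^2}$. It is therefore at least $k$ with probability tending to one. Choose $H$, depending on $p$ and $\Sigma$, so large that with probability tending to one all active $\xi_b$ are positive and all SNPs of infinite depth have $|\mu_j|\le H-\lambda^2$.

On these events $\theta_{(k)}\ge H-\lambda\delta_1$. Hence $D_i\ge s(J_i)-\delta_1$ at finite depth, and $D_i\ge\lambda-\delta_1$ at infinite depth. With probability tending to one, we conclude that
\begin{equation}\label{eq:budget}
v(D_i)\le w(s(J_i))-\eps/2\qquad\text{for all }i .
\end{equation}

\emph{Exceptional loci.} Let $T_{b1}$ be the first $z$-score in locus $b$, and put $u_b=(H-T_{b1})/\lambda$. Call an active locus \emph{exceptional} if $u_b<\delta$. Given $s_b=s$, this has probability at most $e^{-\lambda^2(s-\delta)_+^2/2}$. Since $A(s)\le(1-1/w(0))s^2/2$, the expected number of exceptional loci is at most
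\begin{equation}\label{eq:exc}
2ke^{-a\lambda^2}\int_0^\infty e^{\lambda^2\{(1-1/w(0))s^2-(s-\delta)_+^2\}/2}\dd s
=O\big(ke^{\lambda^2\{(w(0)-1)\delta^2/2-a\}}\big)=o(k).
\end{equation}

\emph{Posteriors.} The $z$-scores of locus $b$ can be written as $T_{b1}r_b+\tau\zeta_b+\zeta_b'$, where $\zeta_b'$ is an independent copy of $\zeta_b$. The pair $(\zeta_b,\zeta_b')$ is independent of $(\xi_b,T_{b1})$. So the posterior of $\xi_b$ depends only on $T_{b1}$, and
\begin{equation}\label{eq:postvar}
\mathrm{Var}[\mu_j\mid T]=r_{bj}^2\,\mathrm{Var}[\xi_b\mid T]+(1-r_{bj}^2)\,w(\infty),\qquad j\in b .
\end{equation}
For an inactive locus, $\mathrm{Var}[\xi_b\mid T]=w(\infty)$.

For an active locus, the posterior density of $s_b$ is proportional to $e^{-\lambda^2\{F(s)-u_bs\}}$ on $[0,\infty)$. If $u_b\ge\delta$, its mode $\hat s_b$ solves $F'(\hat s_b)=u_b$, so $\hat s_b\ge\eps\delta$. By Taylor's theorem, $\lambda(s_b-\hat s_b)$ has a density proportional to
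\[
\exp\{-y^2/(2w(\tilde s))\},\qquad y\ge-\lambda\hat s_b,
\]
where $\tilde s=\tilde s(y)$ is within $|y|/\lambda$ of $\hat s_b$. The function $w$ is Lipschitz and lies in $[\eps,w(0)]$. By dominated convergence, uniformly over $u_b\ge\delta$, the posterior of $\xi_b$ is within $o(1)$ in total variation of a normal law with variance $w(\hat s_b)$, and
\begin{equation}\label{eq:laplace}
\mathrm{Var}[\xi_b\mid T]=w(\hat s_b)+o(1),\qquad\E\big[|w(s_b)-w(\hat s_b)|\bigm|T\big]=o(1).
\end{equation}
Since $w\ge w(\infty)$, \eqref{eq:postvar} and \eqref{eq:laplace} show that every SNP outside the exceptional loci satisfies, uniformly,
\[
\mathrm{Var}[\mu_j\mid T]\ge\E[w(s(j))\mid T]-o(1).
\]

\emph{Conclusion.} Given $T$, the output of a procedure is independent of $\mu$. The winners come from distinct loci and $w$ is bounded, so the last display and \eqref{eq:exc} give
\[
\E\langle(\hat\mu_{J_i}-\mu_{J_i})^2\rangle\ge\E\langle w(s(J_i))\rangle-o(1).
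\]
By \eqref{eq:budget} and $v\le v(0)$, the right side is at least $\E\langle v(D_i)\rangle+\eps/2-o(1)$. This proves Lemma \ref{lem:lower}. The argument used only $\theta_{(i)}\ge\theta_{(k)}$, so it also applies to $D_i'=(\theta_{(k)}-|\mu_{J_i}|)_+/\lambda$.

If \eqref{eq:cond} fails at some $\kappa$, apply the lemma to $v=V+\kappa(L-\ell)$. Every sequence of procedures then has
\[
\sup_\mu\mathcal V+\kappa\sup_\mu\mathcal L\ge V+\kappa L+\eps/2-o(1),
\]
so $(L,V)$ is not attainable. With Theorem \ref{thm:upper}, this proves Theorem \ref{thm:main}. \qed

\subsection{Proofs of Corollaries \ref{cor:tol} and \ref{cor:mean}}

For Corollary \ref{cor:tol}, take $\ell=\ell_R$ and $L=0$. Choosing $r=R$ in \eqref{eq:I} gives $\I(V-\kappa\ell_R)\ge R^2(1-1/V)$ for every $\kappa$. For $\kappa>V$, only $r<R+V/\kappa$ is allowed, so
\begin{equation}\label{eq:tolI}
\I(V-\kappa\ell_R)\le(R+V/\kappa)^2(1-1/V).
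\end{equation}
Thus \eqref{eq:cond} is equivalent to $R^2(1-1/V)\ge1$.

For Corollary \ref{cor:mean}, we have $v(s)=a-\kappa s$ with $a=V+\kappa L>1$. The integral in \eqref{eq:I} has derivative $r+\kappa^{-1}\log(1-\kappa r/a)$. This is concave, starts at zero with positive slope, and tends to $-\infty$ as $r\uparrow a/\kappa$. Its unique positive zero is $r=y/\kappa$, where $a=y/(1-e^{-y})$. Integrating up to this zero gives
\[
\I(v)=\frac{y(2a-2-y)}{\kappa^2}=\frac{B(y)^2}{\kappa^2},\qquad B(y)=\sqrt{y^2\coth(y/2)-2y}.
\]
If $L=0$, then \eqref{eq:cond} fails for large $\kappa$, and $V^*(0)=\infty$. If $L>0$, then $\kappa=(a-V)/L$, and \eqref{eq:cond} says that $a-V\le LB(y)$ whenever $a>V$. This is \eqref{eq:Vstar}.

As $y\to\infty$, we have $a=y+o(1)$ and $B(y)=y-1+o(1)$. So $V^*(L)$ is finite exactly when $L\ge1$. As $L\to\infty$, the maximizer tends to zero, where $a-1\sim y/2$ and $B(y)\sim(y^3/6)^{1/2}$. The maximum of $y/2-L(y^3/6)^{1/2}$ is $1/(9L^2)$.

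Finally, the $i$th largest of the values $|\mu_{J_1}|,\dots,|\mu_{J_k}|$ is at most $\theta_{(i)}$. The ordinary regret therefore lies between $\langle D_i'\rangle$ and $\langle D_i\rangle$. Our lower bound holds for the first of these, and our upper bound for the second. \qed

\subsection{Proofs of Theorem \ref{thm:ci} and Proposition \ref{prop:finite}}

For Theorem \ref{thm:ci}, fix $1<V<R^2/(R^2-1)$. By \eqref{eq:tolI}, $v=V-\kappa\ell_R$ has $\I(v)<1$ for large $\kappa$. Use the prior of Lemma \ref{lem:lower}, and let $i$ be uniform on $\{1,\dots,k\}$.

Tolerance $R$ gives $v(D_i)\to V$ in probability. By \eqref{eq:budget}, \eqref{eq:exc} and \eqref{eq:laplace}, with probability tending to one the winner $J_i$ has finite depth, and its locus $b$ is not exceptional and satisfies $w(\hat s_b)\ge V$. The posterior of $\mu_{J_i}$ is then within $o(1)$ of a normal law with variance at least $V$. So the posterior probability of $C_i$ is at most $2\Phi(|C_i|/(2\sqrt V))-1+o(1)$. By concavity of $\Phi$ on $[0,\infty)$,
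\[
1-\alpha\le2\Phi\Big(\frac{\E\langle|C_i|\rangle}{2\sqrt V}\Big)-1+o(1).
\]
Let $V\uparrow R^2/(R^2-1)$. \qed

\medskip
For Proposition \ref{prop:finite}, the law of the data given selection is an exponential family in $h$, with statistic $T_j-\mu_j$ and log-partition function $h^2/2+\log\pi(h)$. Put $Q=-\log\pi\ge0$ and $a=1-1/V$. The Fisher information is $1-Q''$, so the Cram\'er--Rao inequality gives $Q''\le a$. Hence
\[
0\le Q(h+z)\le Q(h)+Q'(h)z+az^2/2\qquad\text{for all }z .
\]
Minimizing over $z$ gives $Q'^2\le2aQ$. Therefore $\sqrt{2Q}$ is $\sqrt a$-Lipschitz. \qed

\end{document}
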